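\documentclass[pagesize]{scrartcl}
\usepackage{enumerate}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathcal U}

\begin{document}
\title{Corrected Myopic Rules for High-Dimensional Optimal Stopping Problems of Sum and Product Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The monotone case approach solves the stopping problem for a sum or product of $m$ payoff processes whose drifts decrease along every path. We show that explicit rules remain available without pathwise monotonicity when $m$ is large. For independent diffusions with locally analytic data, under a transversality condition and a condition excluding profitable late stopping, $k$ steps of an explicit recursion locate the optimal boundary to within $(Ck^2/m)^k$, for $k\le c\sqrt m$. The resulting accuracy $e^{-c\sqrt m}$ is, up to the constant, the best possible for formulas using only local data. For sums of i.i.d.\ payoffs whose drifts have bounded characteristics and bounded jumps, and whose mean has a unique nondegenerate interior maximum, shifting the myopic rule by a Wiener--Hopf constant gives a loss of $o(1/m)$. The examples are the investment problem with many Brownian cost factors of negative drift, the multidimensional Wiener disorder problem, and the multidimensional Poisson disorder problem with identical components and arbitrary parameters.
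\end{abstract}

\section{Introduction}
Suppose that $m$ payoff processes with Doob--Meyer decompositions
\[X^i_t=X^i_0+M^i_t+\int_0^tY^i_s\,ds\]
have to be stopped at one common time, and that their sum is paid. \citet{CI20} observed that this is a monotone case problem in the sense of \citet{CRS} if every $Y^i$ has non-increasing paths. Under integrability conditions the myopic rule $\inf\{t:\sum_iY^i_t\le0\}$ is then optimal, and a parallel statement holds for products. This gives explicit solutions in any dimension. The hypothesis is fragile, however. It fails as soon as one $Y^i$ has a Brownian component or can jump upwards. For the Poisson disorder problem with general parameters and for the general optimal investment problem, those authors do not expect explicit solutions.

Outside the monotone case, multidimensional boundaries are usually characterized by nonlinear integral equations, see \citet{CCMS}, or computed numerically, see \citet{LRS}. The investment problem is a good illustration. The half-space proposed by \citet{HO} was shown not to be optimal by \citet{CI11} and \citet{NR}. The boundary solves an integral equation due to \citet{CS}, and \citet{GS} suggest a closed-form rule without a proof of optimality. We are not aware of an explicit formula for this boundary with a proven error that vanishes as the dimension grows.

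The aim of this paper is to give such formulas for general sum and product problems. The starting point is that $\sum_iY^i$ has drift and variance of order $m$ when the components are independent. If this drift is negative, the decision is taken during a time interval of length about $1/m$, in which the individual components hardly move. Monotonicity in the mean can therefore replace monotonicity of the paths, provided that the myopic threshold is corrected.

Our main result, Theorem \ref{thm:main}, concerns independent one-dimensional diffusions $Z^i$ and gain rates $f_i(Z^i_t)$ with locally analytic data. Write $F(z)=\sum_if_i(z_i)$. Using only differentiation and rational operations we construct functions $b_1,b_2,\dots$ such that, under the conditions \eqref{A1}--\eqref{A3} below, for large $m$ and $k\le c\sqrt m$,
\begin{align*}
F(z)+b_k(z)\le-(Ck^2/m)^k&\implies\text{it is optimal to stop at }z,\\
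F(z)+b_k(z)\ge\phantom{-}(Ck^2/m)^k&\implies\text{it is not optimal to stop at }z.
\end{align*}
The components need not be identically distributed. As in the monotone case, the formulas do not involve the time horizon. For $k$ of order $\sqrt m$ the undecided layer has width $e^{-c\sqrt m}$, and Proposition \ref{prop:sharp} shows that the local data do not determine the boundary more precisely.

Our second result, Theorem \ref{thm:jump}, gives the first correction for i.i.d.\ sums whose drifts have bounded characteristics and whose mean payoff has a unique nondegenerate interior maximum. No Markov property or smoothness is needed, and bounded jumps are allowed. The correction is $b=E\sup_t\xi_t$ for an explicit L\'evy process $\xi$ with mean $-a<0$. The corrected rule loses $o(1/m)$. If $\xi$ is not compound Poisson, the myopic rule loses $b^2/(2am)+o(1/m)$. These losses refer to the total payoff, which is of order $m$.

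Several ingredients have a history. Asymptotic expansions of stopping boundaries in one space dimension go back to \citet{BC}, who justified them by comparison with nearby solvable problems; see \citet{WDAN} for small volatility expansions. Asymptotic optimality of myopic-type rules is a theme of sequential analysis, see \citet{Wo}. Thresholds given by moments of the maximum appear in \citet{DLT} and \citet{Mo}. Iterating on shrinking complex domains and truncating optimally is the method of \citet{Ne} from averaging theory, and we use the nondegeneracy argument for obstacle problems as in \citet{Ca}. The point here is that all of this can be done with constants independent of the dimension. The mean field literature addresses other questions: each particle has its own stopping time in \citet{TTZ}, and \citet{CP} study the limiting dynamics.

All our results are for large $m$. We do not claim exact solutions in a fixed dimension, and we make no attempt to optimize constants. Section \ref{sec:rules} constructs the corrections and proves the main theorem. In Section \ref{sec:multi} we verify its global condition for sums and, on short horizons, for products, and we treat sums with jumps. Section \ref{sec:ex} contains the examples.

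\section{Corrected Myopic Rules}\label{sec:rules}
\subsection{Sums and products of diffusion payoffs}
Let $Z^1,\dots,Z^m$ be independent, non-explosive, strong Markov diffusions on intervals,
\[dZ^i_t=\beta_i(Z^i_t)\,dt+\sigma_i(Z^i_t)\,dW^i_t,\]
and put
\[Lg=\sum_i\big(\beta_i\partial_ig+\tfrac12\sigma_i^2\partial_i^2g\big),\qquad
\Gamma(g,h)=\tfrac12\sum_i\sigma_i^2\,\partial_ig\,\partial_ih .\]
For continuous $f_i$ and $F(x)=\sum_if_i(x_i)$ let
\[D_t=\exp\int_0^t\big(\chi F(Z_s)-r\big)\,ds,\qquad A_t=\int_0^tD_sF(Z_s)\,ds,\]
where we assume $E_x\int_0^tD_s|F(Z_s)|\,ds<\infty$. There are two cases.
\begin{itemize}
\item In the \emph{sum problem}, $\chi=0$ and $r\ge0$. Then $A$ is the bounded variation part of $\sum_iX^i$ when $Y^i_t=e^{-rt}f_i(Z^i_t)$.
\item In the \emph{product problem}, $\chi=1$ and $r=0$. Then $1+A_t=\prod_i\exp\int_0^tf_i(Z^i_s)\,ds$. This is the form of a product after the martingale factors of the multiplicative Doob--Meyer decompositions have been absorbed into the measure.
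\end{itemize}
For $T\in(0,\infty]$ let $U_T(x)=\sup_\tau E_xA_\tau\ge0$, the supremum being over bounded stopping times $\tau\le T$. It is optimal to stop at $x$ iff $U_T(x)=0$. By dynamic programming, for such $\tau$ and any stopping time $\zeta$,
\begin{equation}\label{eq:DP}
E_xA_\tau\le E_x\big(A_{\tau\wedge\zeta}+1_{\{\zeta<\tau\}}D_\zeta U_T(Z_\zeta)\big).
\end{equation}
We refer to \citet{PS06} for the general theory.

\subsection{Construction of the corrections}
Where $LF\ne0$, define
\[a=-\frac{LF}{m},\qquad d=\frac{\Gamma(F,F)}{m},\qquad\theta=\frac da .\]
We look for a boundary $\{\Phi=0\}$ with $\Phi=F+b$, and for a value function $u(x)=w(\Phi(x),x)/m$ on $\{\Phi>0\}$. Here $w(y,x)$ is a polynomial in $y$ divisible by $y^2$, which expresses smooth fit. Primes denote derivatives in $y$, and $L,\Gamma$ act on the coefficients. By the chain rule, $(L-r+\chi F)u$ is the value at $y=\Phi$ of
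\begin{equation}\label{eq:chain}
-aw'+dw''+\tfrac1mR(w,b),
\end{equation}
where
\[R(w,b)=w'Lb+w''\,\Gamma(2F+b,b)+2\Gamma(F+b,w')+(L-r)w+\chi(y-b)w .\]
We want \eqref{eq:chain} to equal $b-y$, which is $-F$ at $y=\Phi$, and we treat $R/m$ as a perturbation. Starting from $w_0=0$, $b_0=0$, define
\begin{equation}\label{eq:rec}
\begin{aligned}
p_k&=y+\tfrac1mR(w_{k-1},b_{k-1}),& q_k&=\sum_{j\ge0}\theta^j\partial_y^jp_k,\\
b_k&=q_k(0,\cdot),& w_k&=\frac1a\int_0^y(q_k-b_k)\,dy .
\end{aligned}
\end{equation}
The sum is finite. Since $q_k-\theta q_k'=p_k$, we have $aw_k'-dw_k''+b_k=p_k$, and hence
\begin{equation}\label{eq:res}
-aw_k'+dw_k''+\tfrac1mR(w_k,b_k)=b_k-y+J_k,\qquad J_k:=p_{k+1}-p_k .
\end{equation}
The first step gives $w_1=y^2/(2a)$ and
\begin{equation}\label{eq:b1}
b_1=\theta=\frac{\sum_i(\sigma_if_i')^2}{-\sum_i(2\beta_if_i'+\sigma_i^2f_i'')}.
\end{equation}
By induction, $b_k$ is a polynomial in $r$, $1/m$, $1/a$ and averages $\frac1m\sum_ig_i(x_i)$, with $g_i$ a polynomial in $\beta_i,\sigma_i^2,f_i$ and their derivatives. The number of these averages depends only on $k$. So for fixed $k$ the evaluation of $b_k$ takes $O(m)$ operations. If all $\sigma_i$ vanish, then $b_k=0$ and we recover the myopic rule.

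\subsection{Optimality up to exponentially small errors}
Fix a state $z$ and a constant $\Lambda\ge1$. Let $B_s$ be the set of states $x$ with $\max_i|x_i-z_i|\le s$. We assume $r\le\Lambda$ and $T\ge1/\Lambda$ and introduce the following conditions.
\begin{equation}\label{A1}\tag{A1}
\parbox{0.84\textwidth}{Within distance $1/\Lambda$ of $z_i$, the functions $\beta_i,\sigma_i^2,f_i$ agree with holomorphic functions bounded by $\Lambda$ on the complex disc of radius $1/\Lambda$ about $z_i$.}
\end{equation}
\begin{equation}\label{A2}\tag{A2}
LF(z)\le-m/\Lambda .
\end{equation}
\begin{equation}\label{A3}\tag{A3}
\text{On }B_{1/\Lambda}:\quad U_T\le m^2\text{ where }F\le\sqrt m,\qquad U_T\le m^{-2}\text{ where }F\le-\sqrt m .
\end{equation}
Condition \eqref{A2} is the transversality condition; it asks for monotonicity only in the mean and only at $z$. Condition \eqref{A3} is a crude bound which excludes that a long wait pays. Some condition of this kind is needed for any local description of the boundary. We derive it from conditions on the data in Section \ref{sec:multi}.

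\begin{theorem}\label{thm:main}
There are $c_*,C_*,m_0>0$, depending only on $\Lambda$, with the following property. Assume \eqref{A1}--\eqref{A3}, $m\ge m_0$ and $1\le k\le c_*\sqrt m$. Then $\varepsilon_k:=(C_*k^2/m)^k\le2^{-k}$, and in both the sum and the product problem:
\begin{enumerate}[(i)]
\item if $F(z)+b_k(z)\le-\varepsilon_k$, then $U_T(z)=0$;
\item if $F(z)+b_k(z)\ge\varepsilon_k$, then $U_T(z)>0$;
\item if $F(z)+b_k(z)\le\varepsilon_k$, then $U_T(z)\le C_*\varepsilon_k^2/m$.
\end{enumerate}
\end{theorem}

In the proof, $c$ and $C$ are positive constants depending only on $\Lambda$, and $m$ is sufficiently large in terms of $\Lambda$.

\subsubsection{Estimates independent of the dimension}
Let $\D_s=\{x\in\mathbb C^m:\max_i|x_i-z_i|<s\}$ and $\|g\|_s=\sup_{\D_s}|g|$. Although $L$ is a sum of $m$ operators, the following form of Cauchy's estimate bounds it uniformly in $m$.

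\begin{lemma}\label{lem:cauchy}
If $g$ is holomorphic on $\D_s$ and $0<h<s$, then on $\D_{s-h}$
\[\sum_i|\partial_ig|\le\|g\|_s/h,\qquad\sum_i|\partial_i^2g|\le2\|g\|_s/h^2 .\]
\end{lemma}
\begin{proof}
Fix $x\in\D_{s-h}$ and $\omega\in\mathbb C^m$ with $|\omega_i|=1$. Cauchy's estimate for $t\mapsto g(x+t\omega)$, $|t|<h$, gives
\[\Big|\sum_i\omega_i\partial_ig(x)\Big|\le\|g\|_s/h,\qquad\Big|\sum_{i,j}\omega_i\omega_j\partial_i\partial_jg(x)\Big|\le2\|g\|_s/h^2.\]
For the first claim choose $\omega_i\partial_ig(x)\ge0$. For the second choose $\omega_i^2\partial_i^2g(x)\ge0$ and average over all sign changes of the $\omega_i$, which removes the terms with $i\ne j$.
\end{proof}

By \eqref{A1} and \eqref{A2} there is $\rho\in(0,1/(4\Lambda)]$, depending only on $\Lambda$, such that $\operatorname{Re}a\ge1/(2\Lambda)$ and $|a|,|d|,|\partial_iF|\le C$ on $\D_{2\rho}$. Fix $\kappa\ge1$, depending only on $\Lambda$, with $\kappa\ge2\|\theta\|_{2\rho}$. For a polynomial $p=\sum_lp^{(l)}(x)\,y^l/l!$ put $\|p\|_s=\sum_l\kappa^l\|p^{(l)}\|_s$. Then
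\begin{equation}\label{eq:norms}
\|p'\|_s\le\frac{\|p\|_s}{\kappa},\qquad\Big\|\int_0^yp\Big\|_s\le\kappa\|p\|_s,\qquad\|yp\|_s\le\kappa(1+\deg p)\|p\|_s,
\end{equation}
and $|p(y,x)|\le\|p\|_s\,e^{|y|/\kappa}$ for $x\in\D_s$. We write $\|(w,b)\|_s=\|w\|_s+\|b\|_s$.

\begin{lemma}\label{lem:iter}
There are $M,C_1\ge1$, depending only on $\Lambda$, such that for $k\ge1$ with $C_1k^2\le m/2$ and $\delta_k:=(C_1k^2/m)^k$,
\[\|(w_k,b_k)\|_\rho\le M,\qquad\|(w_{k+1}-w_k,b_{k+1}-b_k)\|_\rho\le\delta_k,\qquad\|J_k\|_\rho\le\delta_k .\]
\end{lemma}
\begin{proof}
By \eqref{eq:norms} and the choice of $\kappa$, the linear map $p\mapsto(w,b)$ in \eqref{eq:rec} has norm at most some $C_0\ge1$ for all $s\le2\rho$. Put $M=2C_0\kappa$. By induction $\deg w_j\le2j$.

Fix $k$ and let $h=\rho/k$. Lemma \ref{lem:cauchy} yields
\[\|Lg\|_{s-h}+\|\Gamma(F,g)\|_{s-h}\le Ck^2\|g\|_s,\qquad\|\Gamma(g,\tilde g)\|_{s-h}\le Ck^2\|g\|_s\|\tilde g\|_s .\]
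Each term of $R$ contains at most one of the operations $L$, $\Gamma$ and multiplication by $y$. Hence, for pairs of degree at most $2k$ whose norms $\|\cdot\|_s$ are at most $M$,
\begin{equation}\label{eq:lip}
\|R(w,b)-R(\tilde w,\tilde b)\|_{s-h}\le C'k^2\,\|(w-\tilde w,b-\tilde b)\|_s
\end{equation}
with $C'\ge1$ depending only on $\Lambda$. Set $C_1=C_0^2C'\kappa$, so that $\alpha:=C_0C'k^2/m\le1/2$.

Let $s_j=2\rho-(j-1)h$ and $\Delta_j=\|(w_j-w_{j-1},b_j-b_{j-1})\|_{s_j}$ for $1\le j\le k+1$. We claim that $\Delta_j\le C_0\kappa\alpha^{j-1}$. This holds for $j=1$ because $\|y\|_s=\kappa$. If it holds up to $j\le k$, then the pairs with indices up to $j$ have norm at most $M$ on $\D_{s_j}$. So \eqref{eq:lip} gives
\[\|J_j\|_{s_{j+1}}\le C'k^2\Delta_j/m\le\kappa\alpha^j,\qquad\Delta_{j+1}\le C_0\|J_j\|_{s_{j+1}}\le C_0\kappa\alpha^j .\]
The lemma follows since $s_{k+1}=\rho$ and $C_0\kappa\alpha^k\le\delta_k$.
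\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}
\emph{Step 1: The approximate solution.} Choose $c_1\in(0,1/2]$ so small that $\omega:=e^2C_1c_1^2$ satisfies $\omega\le1/2$ and $8\omega\|a\|_{2\rho}\le1$. Let $K=\lfloor c_1\sqrt m\rfloor$. Then $\delta_K\le2^{-K}$ and $\delta_{j+1}\le\omega\delta_j$ for $j<K$, so
\begin{equation}\label{eq:tail}
\|b_K-b_k\|_\rho\le2\delta_k\qquad(1\le k\le K).
\end{equation}
The polynomial $(w_{j+1}-w_j)/y^2$ has degree at most $2j$, and $y^n/n!\le e^{2j}\max\{1,y/(2j)\}^{2j}$ for $n\le2j$, $y\ge0$. For $0\le y\le K$ and $1\le j<K$, Lemma \ref{lem:iter} therefore gives $|w_{j+1}-w_j|\le\omega^jy^2$ on $\D_\rho$. Summing over $j$, we obtain
\begin{equation}\label{eq:pos}
\frac{y^2}{4a(x)}\le w_K(y,x)\le\frac{y^2}{a(x)}\qquad(0\le y\le K,\ x\in B_{3\rho/4}).
\end{equation}
Put $\Phi=F+b_K$ and $u(x)=w_K(\Phi(x)^+,x)/m$. At $y=0$, identity \eqref{eq:res} reads
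\[w_K''(0,\cdot)\,\Gamma(\Phi,\Phi)/m=b_K+J_K(0,\cdot).\]
The left side is non-negative by \eqref{eq:pos}. Thus
\begin{equation}\label{eq:sign}
F\le\Phi+\delta_K\quad\text{on }B_{3\rho/4}.
\end{equation}
By Lemma \ref{lem:cauchy}, $Lb_K$ and $\Gamma(2F+b_K,b_K)$ are bounded by $C$ on $B_{3\rho/4}$, and there $|\partial_iF|,|\partial_i\Phi|\le C_2$ for a constant $C_2$.

\emph{Step 2: Small values are zero.} Let $x\in B_{\rho/2}$ and $0<h\le\sqrt m$. Let $Q$ be the cube of states of radius $s=h/(C_2m)$ about $x$. On $Q$, both $F$ and $\Phi$ differ from their values at $x$ by at most $h$. We claim that
\begin{equation}\label{eq:nondeg}
F\le-h\text{ and }U_T\le\epsilon:=\frac{h^3}{3\Lambda C_2^2m^3}\text{ on }Q\quad\implies\quad U_T(x)=0 .
\end{equation}
Indeed, let $\psi(x')=\epsilon s^{-2}\sum_i(x_i'-x_i)^2$, and let $\zeta$ be the first time at which some coordinate has moved by $s$. Then $U_T(Z_\zeta)\le\psi(Z_\zeta)$, and on $Q$
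\[(L-r+\chi F)\psi\le L\psi\le3\Lambda m\epsilon s^{-2}=h\le-F .\]
By \eqref{eq:DP} and It\^o's formula,
\[E_xA_\tau\le E_x\big(A_{\tau\wedge\zeta}+D_{\tau\wedge\zeta}\,\psi(Z_{\tau\wedge\zeta})\big)\le\psi(x)=0,\]
which proves \eqref{eq:nondeg}. Taking $h=\sqrt m$ and using \eqref{A3} and \eqref{eq:sign}, we get
\begin{equation}\label{eq:zero}
U_T=0\quad\text{on }B_{\rho/2}\cap\{\Phi\le-3\sqrt m\}.
\end{equation}

\emph{Step 3: Comparison of $U_T$ and $u$.} Since $\theta\le\kappa/2$, the function $H=e^{\Phi/\kappa}$ satisfies on $B_{\rho/2}$
\[\frac{LH}{H}\le-\frac{ma}{\kappa}\Big(1-\frac\theta\kappa\Big)+C\le-\gamma m,\qquad\gamma:=\frac1{8\Lambda\kappa}.\]
Start $Z$ at $x\in B_{\rho/4}$ with $-3\sqrt m<\Phi(x)\le M$. Let $t_m=4/(\kappa\gamma\sqrt m)$, which is less than $T$. Let $\zeta$ be the minimum of $t_m$ and the exit time from
\[\{x':\max_i|x_i'-z_i|<\rho/2,\ -3\sqrt m<\Phi(x')<K\}.\]
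Up to time $\zeta$ we have $F(Z_t)\le\sqrt m$, $D_t\le C$ and $0\le u(Z_t)\le C$. The process $e^{\gamma mt}H(Z_t)$ stopped at $\zeta$ is a supermartingale. Therefore
\[P_x(\Phi(Z_\zeta)=K)\le e^{(M-K)/\kappa},\quad P_x(\zeta=t_m)\le e^{(M-\sqrt m)/\kappa},\quad E_x\int_0^\zeta H(Z_t)\,dt\le C .\]
By the exponential martingale inequality, the probability that some coordinate has moved by $\rho/4$ by time $\zeta$ is at most $2me^{-c/t_m}$. So $\Phi(Z_\zeta)=-3\sqrt m$ outside an event of probability $e^{-c\sqrt m}$. By \eqref{eq:zero} and \eqref{A3},
\begin{equation}\label{eq:exit}
E_xD_\zeta U_T(Z_\zeta)\le Cm^2e^{-c\sqrt m}.
\end{equation}
The function $u$ is $(\Phi^+)^2$ times a smooth function. The It\^o--Tanaka formula, \eqref{eq:chain} and \eqref{eq:res} give, for stopping times $\tau\le\zeta$,
\begin{equation}\label{eq:ito}
E_xA_\tau=u(x)-E_xD_\tau u(Z_\tau)+E_x\int_0^\tau D_t\big(1_{\{\Phi>0\}}J_K(\Phi,\cdot)+1_{\{\Phi\le0\}}F\big)(Z_t)\,dt .
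\end{equation}
Here $|J_K(\Phi,\cdot)|\le\delta_KH$ on $\{\Phi>0\}$, and $F\le\delta_K$ on $\{\Phi\le0\}$. With \eqref{eq:DP} and \eqref{eq:exit} this bounds $U_T(x)$ above by $u(x)+e^{-c\sqrt m}$.

A lower bound is only needed when $\Phi(x)>0$. In that case apply \eqref{eq:ito} to the minimum $\tau$ of $\zeta$ and the hitting time of $\{\Phi=0\}$. Then $u(Z_\tau)=0$ outside an event of probability $e^{-c\sqrt m}$, and the term with $\Phi\le0$ is absent. Including the states covered by \eqref{eq:zero}, we have shown that
\begin{equation}\label{eq:comp}
|U_T-u|\le\eta:=e^{-c_2\sqrt m}\quad\text{on }B_{\rho/4}\cap\{\Phi\le M\}
\end{equation}
for some $c_2>0$. We may assume $\eta\ge\delta_K$.

\emph{Step 4: Conclusion.} Let $\delta=\eta^{1/4}$. Suppose $\Phi(z)\le-\delta$, and take $x=z$, $h=\delta/3$ in Step 2. On $Q$ we have $\Phi\le-2h$, so $F\le-h$ by \eqref{eq:sign} and $U_T\le\eta\le\epsilon$ by \eqref{eq:comp}. Hence $U_T(z)=0$.

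Suppose $\Phi(z)\ge\delta$. If $F(z)>0$, a short wait shows that $U_T(z)>0$. Otherwise $\Phi(z)\le M$, and \eqref{eq:pos} and \eqref{eq:comp} give $U_T(z)\ge c\delta^2/m-\eta>0$.

Finally, choose $C_*\ge\max\{4C_1,8\Lambda+1\}$ so large that
\[\min_{t>0}(C_*t^2/m)^t=\exp\big(-2e^{-1}\sqrt{m/C_*}\big)\ge2\delta,\]
and let $c_*=\min\{c_1,(2C_*)^{-1/2}\}$. Then $2\delta_k+\delta\le\varepsilon_k\le2^{-k}$, so (i) and (ii) follow from \eqref{eq:tail}. In case (iii) we have $\Phi(z)\le2\varepsilon_k\le M$, and so $U_T(z)\le8\Lambda\varepsilon_k^2/m+\eta\le C_*\varepsilon_k^2/m$.\qed

\subsubsection{The loss of the corrected rule}
\begin{corollary}\label{cor:loss}
Consider the sum problem with $T=\infty$. Assume that $E_x\int_0^\infty e^{-rt}F(Z_t)^+dt<\infty$ for all $x$, and that \eqref{A1}--\eqref{A3} hold with the same $\Lambda$ at every $z$ with $|F(z)|\le\sqrt m$. For large $m$ and $1\le k\le c_*\sqrt m$ let
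\[\tau_k=\inf\{t:|F(Z_t)|\le\sqrt m,\ F(Z_t)+b_k(Z_t)\le\varepsilon_k\}.\]
If $F(x)\ge0$, then $U_\infty(x)-E_xA_{\tau_k}\le C_*\varepsilon_k^2/m$. This is $O(m^{-2k-1})$ for fixed $k$, and at most $e^{-c\sqrt m}$ for $k=\lfloor c_*\sqrt m\rfloor$.
\end{corollary}
\begin{proof}
Paths are continuous and $|b_k|\le M$, so $F(Z_t)\ge-M$ before $\tau_k$. Thus $U_\infty(Z_t)>0$ for $t<\tau_k$, either by (ii) or because $F(Z_t)>0$. The Snell envelope is therefore a martingale up to $\tau_k$, and the loss equals $E_x\big(e^{-r\tau_k}U_\infty(Z_{\tau_k});\tau_k<\infty\big)$. Now use (iii).
\end{proof}

\subsection{The rate cannot be improved}
\begin{proposition}\label{prop:sharp}
Let $m=n+1$ be large, and let $z^h=(-\frac{1+h}n,\dots,-\frac{1+h}n,0)$ for $0\le h\le1$. There are two sum problems with $T=\infty$ and identical data on $\{|x_m|\le1\}$ such that, for absolute constants $\Lambda$ and $C$:
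\begin{enumerate}[(i)]
\item both satisfy \eqref{A1}--\eqref{A3} at every $z^h$, and $F(z^h)=-1-h$;
\item for $0<h<e^{-C\sqrt m}$, stopping at $z^h$ is optimal in the first problem and not in the second.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $r=0$. For $i\le n$ take $\beta_i=-1$, $\sigma_i^2=2$ and $f_i(x)=x$, and let $Z^m$ be a standard Brownian motion. Take $f_m=0$ in the first problem and $f_m(x)=\min\{1,(|x|-1)^+\}$ in the second. The process $S=\sum_{i\le n}Z^i$ has generator $n(\partial^2-\partial)$. By verification, the first value function is $((S+1)^+)^2/(2n)$. As $f_m\le1$, the second is at most $((S+2)^+)^2/(2n)$. This gives (i) and the first half of (ii).

In the second problem start at $z^h$ and stop at the hitting time $\tau$ of $-1-2h$ by $S$. It\^o's formula for $(S+1)^2$ gives $E\int_0^\tau S_t\,dt=-3h^2/(2n)$. The variable $n\tau$ has density $h(4\pi s^3)^{-1/2}e^{-(s-h)^2/(4s)}$, so $P(\tau>2n^{-1/2})\ge he^{-C\sqrt n}$. Also $P(|Z^m_t|\ge2)\ge e^{-C\sqrt n}$ for $n^{-1/2}\le t\le2n^{-1/2}$. By independence,
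\[EA_\tau\ge hn^{-1/2}e^{-2C\sqrt n}-3h^2/(2n),\]
which is positive in the stated range after enlarging $C$.
\end{proof}

\section{High-Dimensional Sum and Product Problems}\label{sec:multi}
\subsection{The sum problem}
\subsubsection{Diffusion case}
For sums, \eqref{A3} can be checked by looking at deterministic times only. All the expectations involved are then sums of one-dimensional ones. Let $f_i\in C^2$ and $0<T_0\le\min\{T,\Lambda\}$. Consider the following conditions for $x\in B_{1/\Lambda}$, $t\le T_0$ and all $i$.
\begin{equation}\label{M1}\tag{M1}
E_x\big(|Lf_i|^{10}+|\sigma_if_i'|^{10}\big)(Z^i_t)\le\Lambda .
\end{equation}
\begin{equation}\label{M2}\tag{M2}
E_xA_t\le-mt^2/\Lambda\quad\text{if }F(x)\le0 .
\end{equation}
If $T>T_0$, we also require functions $v_i\ge0$ with $U_T(x')\le\sum_iv_i(x_i')$ for all states $x'$, such that $E_xv_i(Z^i_{T_0})^{10}\le\Lambda$ and
\begin{equation}\label{M3}\tag{M3}
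E_x\Big(A_{T_0}+e^{-rT_0}\sum_iv_i(Z^i_{T_0})\Big)\le-m/\Lambda\quad\text{if }F(x)\le0 .
\end{equation}

\begin{proposition}\label{prop:sum}
In the sum problem, \eqref{A1} and \eqref{M1}--\eqref{M3} imply \eqref{A3} for $m\ge m_0(\Lambda)$.
\end{proposition}
\begin{proof}
By \eqref{M1}, It\^o's formula and the Burkholder--Davis--Gundy inequality, $f_i(Z^i_t)-f_i(x_i)$ has mean at most $Ct$ and $L^{10}$-norm at most $C\sqrt t$. With \eqref{eq:DP} this gives $U_T\le Cm$ on $B_{1/\Lambda}$.

Now let $F(x)\le-\sqrt m$. Then $E_xA_t\le-c\sqrt m\,t+Cmt^2$. A convex combination of this bound and \eqref{M2} yields
\[E_xA_t\le-c\int_0^t(\sqrt m+ms)\,ds .\]
By the Marcinkiewicz--Zygmund inequality, $N_s=F(Z_s)-E_xF(Z_s)$ satisfies $EN_s^{10}\le C(ms)^5$. Using $(|N|-l)^+\le N^{10}/l^9$ for $l>0$, we obtain
\[E_x\sup_{t\le T_0}A_t\le\int_0^{T_0}E\big(|N_s|-c(\sqrt m+ms)\big)^+ds\le C\int_0^\infty\frac{ds}{(\sqrt m+ms)^4}\le Cm^{-5/2}.\]
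This settles the case $T=T_0$. If $T>T_0$, then by \eqref{eq:DP} we must add the expected positive part of the variable in \eqref{M3}. That variable is a sum of $m$ independent terms with bounded tenth moments, so the same inequalities give the bound $Cm^5/m^9$.
\end{proof}

\subsubsection{General drift processes}
We now drop the Markov property and allow jumps. Let $T<\infty$. Let $X^1,X^2,\dots$, together with their filtrations, be independent copies of
\[X^1_t=X^1_0+M^1_t+\int_0^tY^1_s\,ds,\]
where $X_0^1$ is integrable and $M^1$ is a zero mean martingale. Assume that $Y^1$ is a special semimartingale with drift $\alpha^1_t\,dt$, continuous quadratic variation $c^1_t\,dt$ and jump compensator $K^1_t(dx)\,dt$. Put $\nu^1_t=c^1_t\delta_0+x^2K^1_t(dx)$. Our conditions are:
\begin{equation}\label{B1}\tag{B1}
|Y^1_0|,\ |\alpha^1_t|,\ \nu^1_t(\R)\le\Lambda,\text{ and }\nu^1_t\text{ is concentrated on }[-\Lambda,\Lambda].
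\end{equation}
\begin{equation}\label{B2}\tag{B2}
\parbox{0.84\textwidth}{$G(t)=EX^1_t$ has a unique maximum point $t^*$ on $[0,T]$, and $0<t^*<T$. At $t^*$, $E\alpha^1_t$ is continuous, $E\nu^1_t$ is weakly continuous, and $a:=-E\alpha^1_{t^*}>0$.}
\end{equation}
Let $\nu=E\nu^1_{t^*}$, and let $\xi$ be the L\'evy process starting at $0$ with generator
\begin{equation}\label{eq:gen}
\G g(y)=-ag'(y)+\int\!\!\int_0^1(1-s)g''(y+sx)\,ds\,\nu(dx).
\end{equation}
It has bounded jumps and mean $-a$, so that
\[b:=E\sup_{t\ge0}\xi_t<\infty .\]
Fix $t_0\in[0,t^*)$ with $EY^1_t>0$ on $[t_0,t^*)$, which is possible by \eqref{B2}. Write $X=\sum_{i\le m}X^i$, $Y=\sum_{i\le m}Y^i$, $V_m=\sup_{\tau\le T}EX_\tau$ and
\[\tau(x)=\inf\{t\ge t_0:Y_t\le-x\}\wedge T .\]
Thus $\tau(0)$ is the myopic rule started at $t_0$.

\begin{theorem}\label{thm:jump}
Under \eqref{B1} and \eqref{B2}, as $m\to\infty$:
\begin{enumerate}[(i)]
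\item $m\,(V_m-EX_{\tau(b)})\to0$;
\item if $\xi$ is not a compound Poisson process, then $m\,(V_m-EX_{\tau(0)})\to b^2/(2a)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Constants may now depend on the law of $Y^1$ and its characteristics.

\emph{Step 1: The limit problem.} Let $u(y)=\sup_\tau E\int_0^\tau(y+\xi_t)\,dt$. For small $\gamma>0$, $Ee^{\gamma\xi_t}$ decays exponentially in $t$. So $u$ is finite, and it is convex and non-decreasing. By the general theory, the first entrance time into $\{u=0\}$ is optimal. This set is a half-line, and it is not empty because never stopping yields $-\infty$.

Let $I_t=\inf_{s\le t}\xi_s$ and $\U(dl)=\int_0^\infty P(-I_t\in dl)\,dt$. At an independent exponential time, $\xi-I$ is independent of $I$ and has the law of the supremum up to that time \citep[Chapter VI]{Be}. Let the rate of this time tend to $0$. We find that stopping when $y+\xi_t\le-x$ has the value
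\begin{equation}\label{eq:WH}
u_x(y)=\int_{[0,y+x)}(y+b-l)\,\U(dl).
\end{equation}
This is maximal for $x=b$. Hence $u(y)=\int(y+b-l)^+\U(dl)$ and $\{u=0\}=(-\infty,-b]$. By Wald's identity $\U[0,l]=l/a+O(1)$, so $u$ grows at most quadratically.

The process $u(y+\xi_t)+\int_0^t(y+\xi_s)\,ds$ is a supermartingale, and a martingale until $y+\xi_t\le-b$. For $\epsilon\in(0,1)$ let $g(y)=\int u(y+v)\varphi(v)\,dv$, where $\varphi$ is a smooth probability density supported in $[\epsilon/2,\epsilon]$. Averaging and differentiating at $t=0$, we get
\begin{equation}\label{eq:g}
\G g(y)+y\le0\ \text{ for all }y,\qquad\G g(y)+y\ge-\epsilon\ \text{ for }y\ge-b .
\end{equation}
For every $\gamma>0$, $g$ and its first three derivatives are $O(e^{\gamma y})$ on $\R$.

\emph{Step 2: Localization.} Call a sequence of events negligible if their probabilities are $O(e^{-cm})$. Since the moments of $\sup_t|Y_t|$ grow polynomially in $m$, such events contribute exponentially little to the payoffs below.

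By independence, $Y$ has characteristics $m\bar\alpha_t$ and $m\bar\nu_t$, the bars denoting averages over $i\le m$. Let $\G_t$ be the operator \eqref{eq:gen} with $(\bar\alpha_t,\bar\nu_t)$ in place of $(-a,\nu)$. Let $\omega_t=|\bar\alpha_t+a|+\|\bar\nu_t-\nu\|_{BL}$, with the bounded Lipschitz norm. For each $\eta>0$:
\begin{enumerate}[(a)]
\item the event $\{\sup_t|Y_t/m-G'(t)|>\eta\}$ is negligible;
\item there is $h>0$ such that $\{\omega_t>\eta\}$ is negligible, uniformly in $|t-t^*|\le h$.
\end{enumerate}
For (a), apply Hoeffding's inequality to $Y_0$ and to each $\bar\alpha_t$, followed by Fubini's theorem, and apply the exponential inequality for martingales with bounded jumps to the martingale part. For (b), use \eqref{B2} and Hoeffding's inequality for a finite net of the bounded Lipschitz unit ball on $[-\Lambda,\Lambda]$.

By (a), $\{|\tau(x)-t^*|>h\}$ is negligible for all fixed $x$ and $h>0$. By (b) and Fubini's theorem, the expected time spent near $t^*$ with $\omega_t>\eta$ is $o(1/m)$. Hence, for fixed $x$ and $s_0$,
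\begin{equation}\label{eq:omega}
E\int_0^{s_0}\omega^2_{\tau(x)+s/m}\,ds\to0,
\end{equation}
where $\omega_t=0$ for $t>T$.

Choose $t_1>t^*$ so close to $t^*$ that (b) holds with $\eta=a/2$ and $h=t_1-t^*$, that $G'(t_1)<0$, and that $G(t)<G(t_1)$ for all $t>t_1$. Put $\sigma=\tau(0)$, $A_t=\int_0^tY_s\,ds$ and
\[\zeta=\inf\Big\{t\ge\sigma:\ t\ge t_1\ \text{ or }\int_\sigma^t1_{\{\omega_s>a/2\}}\,ds\ge1/m\Big\}.\]
By (a) and (b), outside a negligible event we have
\[\tau(b)<\zeta=t_1,\qquad A_t\le A_\sigma\ \text{ for }t\le\sigma,\qquad A_t\le A_\zeta\ \text{ for }t\ge\zeta .\]
So replacing any $\tau$ by $(\tau\vee\sigma)\wedge\zeta$ costs exponentially little.

\emph{Step 3: Proof of (i).} Fix a small $\gamma>0$. Then $\G_te^{2\gamma y}\le-ce^{2\gamma y}$ if $\omega_t\le a/2$, and $\G_te^{2\gamma y}\le Ce^{2\gamma y}$ always. Since $Y_\sigma\le0$ on $\{\sigma<\zeta\}$, the exponential supermartingale gives
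\begin{equation}\label{eq:decay}
E\big(e^{2\gamma Y_{\sigma+s/m}};\,\sigma+s/m<\zeta\big)\le Ce^{-cs}.
\end{equation}
In particular $mE(\tau(b)\wedge\zeta-\sigma)\le C$. Moreover $|\G_tg-\G g|(y)\le C_\epsilon\omega_te^{\gamma y}$. By \eqref{eq:omega}, \eqref{eq:decay} and the Cauchy--Schwarz inequality,
\[mE\int_\sigma^\zeta|\G_tg-\G g|(Y_t)\,dt\to0 .\]
It\^o's formula now shows that, uniformly in $\sigma\le\tau\le\zeta$,
\[mE(A_\tau-A_\sigma)=Eg(Y_\sigma)-Eg(Y_\tau)+mE\int_\sigma^\tau\big(\G g(Y_t)+Y_t\big)\,dt+o(1).\]
By \eqref{eq:g}, this is at most $Eg(Y_\sigma)+o(1)$. For $\tau=\tau(b)\wedge\zeta$ it is at least $Eg(Y_\sigma)-u(-b+\epsilon)-C\epsilon-o(1)$. As $\epsilon\downarrow0$, $g\to u$ uniformly on $(-\infty,0]$. This proves (i), and also
\begin{equation}\label{eq:myop}
m\,(V_m-EX_\sigma)=Eu(Y_\sigma)+o(1).
\end{equation}

\emph{Step 4: Proof of (ii).} Fix $n>\Lambda$ and let $\sigma_n=\tau(-n)$. Outside a negligible event, $Y_{\sigma_n}\in[n-\Lambda,n]$. By \eqref{eq:omega}, the characteristics of $(Y_{\sigma_n+s/m}-Y_{\sigma_n})_{s\ge0}$ converge in probability to those of $\xi$. Hence this process converges in law to $\xi$ \citep[Theorem VIII.2.17]{JS}. The same holds conditionally on events prior to $\sigma_n$ whose probabilities stay away from $0$. So in every joint limit, $\xi$ is independent of the limit of $Y_{\sigma_n}$.

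As $\xi$ is not compound Poisson, it almost surely passes strictly below a fixed negative level as soon as its infimum reaches that level \citep[Lemma 49.6]{Sa}. Thus the position at first passage is an almost surely continuous functional, and $\U$ has no atoms in $(0,\infty)$. It follows that every limit point of $Eu(Y_\sigma)$ is an average, over $y\in[n-\Lambda,n]$, of the expectation of $u(y+\xi)$ at the first passage below $0$. By the martingale property and \eqref{eq:WH}, this expectation equals
\[u(y)-u_0(y)=\int_{[y,y+b)}(y+b-l)\,\U(dl).\]
The measure $\U$ is a multiple of the renewal measure of the descending ladder heights \citep[Chapter VI]{Be}, it is non-lattice, and $\U[0,l]\sim l/a$. By the renewal theorem the last integral tends to $b^2/(2a)$ as $y\to\infty$. Let $n\to\infty$ and use \eqref{eq:myop}.
\end{proof}

\begin{remark}
We have $b=0$ iff $\xi$ has non-increasing paths. So, apart from the compound Poisson case, the myopic rule loses $o(1/m)$ exactly when the monotonicity condition of \citet{CI20} holds for the single averaged process $\xi$.
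\end{remark}

\subsection{The product problem}
A product can be exponentially large on events of exponentially small probability, so the mean alone does not control late stopping. We verify \eqref{A3} on a horizon that is short but independent of $m$.

\begin{proposition}\label{prop:prod}
In the product problem, let $F\in C^2$ satisfy
\[LF\le-\lambda(F+\ell m),\qquad\Gamma(F,F)\le\bar d\,m\]
on the whole state space, with $\lambda,\ell,\bar d>0$. Let $T\le\min\{1/\lambda,3\lambda\ell/(16\bar d)\}$. Then \eqref{A3} holds at every state for $m\ge m_0(\lambda,\ell,\bar d)$.
\end{proposition}
\begin{proof}
By variation of constants, for $t\le T$,
\[F(Z_t)\le F(x)e^{-\lambda t}-\lambda\ell mt/2+N_t,\qquad N_t=\int_0^te^{-\lambda(t-s)}\,d\tilde M_s,\]
where $\tilde M$ is a continuous martingale with $d\langle\tilde M\rangle_t\le2\bar dm\,dt$. The variables $N_t$ and $\int_0^tN_s\,ds$ are sub-Gaussian with variance parameters $2\bar dmt$ and $2\bar dmt^3/3$. If $F(x)\le\sqrt m$, then $\|F(Z_t)^+\|_2\le C\sqrt m$ and
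\[E_xD_t^2\le\exp\big(2\sqrt m\,t-\lambda\ell mt^2/2+4\bar dmt^3/3\big)\le\exp\big(2\sqrt m\,t-\lambda\ell mt^2/4\big)\le C .\]
If $F(x)\le-\sqrt m$, then moreover
\[\|F(Z_t)^+\|_2\le C\sqrt m\,e^{-c(\sqrt m+mt)^2/(mt)}\le C\sqrt m\,e^{-c\sqrt m}.\]
Both bounds in \eqref{A3} follow from $U_T(x)\le\int_0^T\|D_t\|_2\,\|F(Z_t)^+\|_2\,dt$.
\end{proof}

\section{Examples}\label{sec:ex}
The first two examples are sum problems with
\begin{equation}\label{eq:class}
f_i=s_i-\ell_i,\qquad s_i\ge0,\qquad E_xs_i(Z^i_t)=s_i(x_i)e^{-\lambda_it},
\end{equation}
where $\lambda_i\ge\lambda>0$ and $\ell_i\ge\ell>0$. We check the conditions for both at once. We have $LF\le-\lambda\sum_is_i$, so \eqref{A2} holds for large $\Lambda$ wherever $\sum_is_i\ge\ell m/2$. If $F(x)\le0$, then
\[E_xF(Z_t)\le-(1-e^{-\lambda t})\sum_i\ell_i,\]
which gives \eqref{M2}. Finally $U_\infty\le\sum_is_i/\lambda$, so \eqref{M3} holds with $v_i=s_i/\lambda$ once $T_0$ is so large that
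\[e^{-\lambda T_0}/\lambda<\int_0^{T_0}e^{-rt}(1-e^{-\lambda t})\,dt .\]
Only \eqref{A1} and the moment bounds remain to be checked.

\subsection{The optimal investment problem for geometric Brownian motions}
An investment at time $\tau$ pays $e^{-r\tau}(1-\sum_iS^i_\tau)$. The costs $S^i$ are independent geometric Brownian motions with drift $-\lambda_i$ and volatility $\sigma_i$. We assume that $r$ and the $\lambda_i$ lie in a fixed compact subset of $(0,\infty)$ and that the $\sigma_i$ are bounded. Thus the costs fall in the mean, whereas in \citet{CI20} they fall along every path.

Multiply the payoff by $m$ and put $Z^i=m(r+\lambda_i)S^i$. This is a sum problem with $f_i(x)=x-r$, and it is of the form \eqref{eq:class}. Let $p_i=(r+\lambda_i)S^i_0$. We consider states at which no single factor dominates,
\[\max_ip_i\le C_0/m,\qquad\sum_ip_i\ge r/2,\]
for a fixed $C_0$. At these states the $z_i=mp_i$ are bounded and the coefficients are polynomials, so \eqref{A1} and the moment bounds hold. By Proposition \ref{prop:sum}, Theorem \ref{thm:main} applies for all horizons $T\le\infty$ bounded away from $0$. It determines this part of the boundary to within $e^{-c\sqrt m}$.

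For $k=1$, formula \eqref{eq:b1} shows that it is optimal to invest when
\[\sum_ip_i+\frac{\sum_i\sigma_i^2p_i^2}{2\sum_i\lambda_ip_i}\le r\]
and to wait otherwise, unless the two sides differ by $O(m^{-2})$. To this order the boundary is a quadric.

For $k=2$, the recursion \eqref{eq:rec} gives
\[b_2=\theta+\frac1m\Big(\frac{\theta L\theta+2\Gamma(F,\theta)}{a}+2\theta\,\Gamma(F,1/a)+\theta^2(L-r)(1/a)\Big)+O(m^{-2}).\]
Suppose that $\lambda_i=\lambda$ and $\sigma_i=\sigma$, and write $Q_j=\sum_ip_i^j$ and $g=\sigma^2/(2\lambda)$. With an error of $O(m^{-3})$, the criterion then becomes
\[Q_1+g\,\frac{Q_2}{Q_1}+\frac{g^2}{Q_1^2}\Big(4Q_3+\Big(\frac{\sigma^2-r}{\lambda}-4\Big)\frac{Q_2^2}{Q_1}\Big)\le r .\]

\begin{remark}
With a single factor the threshold is $p_i^*=r-\sigma_i^2\gamma_i/2$, where $\gamma_i>0$ solves $\frac12\sigma_i^2\gamma(\gamma+1)+\lambda_i\gamma=r$. The half-space of \citet{HO} is $\{\sum_ip_i/p_i^*\le1\}$. If the $\sigma_i$ are bounded away from $0$, it misplaces the threshold for $\sum_ip_i$ by an amount that does not vanish as $m\to\infty$. The myopic half-space $\{\sum_ip_i\le r\}$ misplaces it by $O(1/m)$ at the states considered.
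\end{remark}

\subsection{The multidimensional Wiener disorder problem}
We observe $m$ independent Brownian motions. The $i$-th acquires the drift $\mu_i$ at an unobservable exponential time with rate $\lambda_i$. On stopping, we pay $1$ for each component that has not yet changed, and $\ell_i$ per unit of delay for each component that has. The posterior probabilities of a change satisfy
\[d\pi^i_t=\lambda_i(1-\pi^i_t)\,dt+\mu_i\pi^i_t(1-\pi^i_t)\,dW^i_t,\]
see \citet{PS06}. Minimizing the expected cost is the sum problem with $r=0$ and $f_i(\pi)=(\ell_i+\lambda_i)(1-\pi)-\ell_i$.

Let $\lambda_i$ and $\ell_i$ lie in a fixed compact subset of $(0,\infty)$, and let the $\mu_i$ be bounded. Then \eqref{eq:class} holds, the state space is compact and the coefficients are polynomials. So Theorem \ref{thm:main} and Corollary \ref{cor:loss} apply along the entire boundary. For $k=1$ the rule stops as soon as
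\[\sum_i(\ell_i+\lambda_i)\pi^i_t\ge\sum_i\lambda_i+\frac{\sum_i\mu_i^2(\ell_i+\lambda_i)^2(\pi^i_t)^2(1-\pi^i_t)^2}{2\sum_i\lambda_i(\ell_i+\lambda_i)(1-\pi^i_t)}-\varepsilon_1 .\]
Its total cost exceeds the minimum by $O(m^{-3})$. With $k=\lfloor c_*\sqrt m\rfloor$ the excess is at most $e^{-c\sqrt m}$.

\subsection{The multidimensional Poisson disorder problem}
We keep the costs, with identical parameters $\lambda,\ell>0$. We now observe counting processes whose intensities switch from $\mu_0>0$ to $\mu_1>0$. Let $\delta=\mu_1-\mu_0\neq0$. \citet{CI20} show that the myopic rule is optimal when $0\le\delta\le\lambda$. We impose no such restriction.

The gain rate is $Y^i=\lambda-(\ell+\lambda)\pi^i$, where $\pi^i_0=0$ and, see \citet{PS02},
\[d\pi^i_t=\lambda(1-\pi^i_t)\,dt+\frac{\delta\pi^i_{t-}(1-\pi^i_{t-})}{\mu_0+\delta\pi^i_{t-}}\big(dN^i_t-(\mu_0+\delta\pi^i_t)\,dt\big).\]
Since $EY^i_t=(\ell+\lambda)e^{-\lambda t}-\ell$, conditions \eqref{B1} and \eqref{B2} hold with
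\[t^*=\lambda^{-1}\log(1+\lambda/\ell),\qquad a=\lambda\ell,\qquad t_0=0\]
for any finite $T>t^*$. Write $\pi=\pi^1_{t^*}$ and
\[j=-\frac{(\ell+\lambda)\delta\pi(1-\pi)}{\mu_0+\delta\pi},\qquad v=(\ell+\lambda)\,\delta\,E\pi(1-\pi)-\lambda\ell .\]
The process $\xi$ has slope $v$ between jumps, and its L\'evy measure is $E(\mu_0+\delta\pi;\,j\in\cdot\,)$. Its jumps have one sign, so $b$ is explicit.
\begin{enumerate}[(i)]
\item If $\delta<0$, the jumps are positive. The Pollaczek--Khinchine formula gives
\[b=\frac{E\big((\mu_0+\delta\pi)j^2\big)}{2\lambda\ell}.\]
\item If $\delta>0$ and $v\le0$, then $\xi$ is non-increasing and $b=0$.
\item If $\delta>0$ and $v>0$, the supremum of $\xi$ is exponentially distributed. Then $b=1/\gamma$, where $\gamma$ is the positive root of
\[v\gamma=E\big((\mu_0+\delta\pi)(1-e^{\gamma j})\big).\]
\end{enumerate}
By Theorem \ref{thm:jump}, the half-space rule
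\[\inf\Big\{t:(\ell+\lambda)\sum_i\pi^i_t\ge m\lambda+b\Big\}\wedge T\]
is within $o(1/m)$ of the minimal total cost. In cases (i) and (iii) the myopic rule loses $b^2/(2\lambda\ell m)+o(1/m)$, with $b>0$.

These statements remain true when the comparison is with the infinite horizon optimum. Indeed, for $t\ge T$ we have $EY_t^+\le Cm\min\{e^{-\lambda t},e^{-cm}\}$, by $E(1-\pi^i_t)=e^{-\lambda t}$ and Hoeffding's inequality. Removing the horizon therefore gains at most $\int_T^\infty EY_t^+\,dt$, which is exponentially small in $m$.

\end{document}
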